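# Optimal Estimation Rates in the Spatiotemporal E-GARCH Model with Contemporaneous Volatility Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the parameters of the spatiotemporal E-GARCH model can be estimated. On networks with feedback, the instantaneous spillovers make the map from innovations to observations many-to-one. The volatility then cannot be reconstructed from the data, and the likelihood used in the literature is not the density of the observations. We show that the folds of this map are nevertheless highly informative. For Gaussian innovations, a fixed network and $T$ time points, and under explicit stability conditions, the minimax rate is exactly $T^{-2}$ for the leverage parameter, the spatial and temporal persistence parameters, and the ratio of the two shock coefficients. A single scale parameter retains the rate $T^{-1/2}$. In particular, root-$T$ local asymptotic normality fails along every straight line in the parameter space.

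**Keywords:** E-GARCH models, volatility spillovers, invertibility, non-regular estimation, minimax rates.

## 1 Introduction

Spatial and spatiotemporal GARCH models describe the risk of many assets with few parameters by letting volatility spread instantaneously along the edges of a network (Sato and Matsuda, 2017; Otto et al., 2018; see Otto et al., 2023, for a review). Meli Chrisko et al. (2025) combined such spillovers with the asymmetric news response of Nelson (1991), building on the purely spatial model of Otto and Schmid (2019). Their spatiotemporal E-GARCH model has since been included in the forecasting comparison of Meli Chrisko et al. (2026).

Likelihood inference for E-GARCH models requires the innovations to be recovered from the observations. In the time-series case, suitable contraction conditions make this possible and lead to root-$T$ asymptotics (Straumann and Mikosch, 2006; Wintenberger, 2013). With instantaneous spillovers, a nonlinear system must also be solved at every time point. Otto and Schmid (2019) assume that it is invertible. Meli Chrisko et al. (2025) invert it numerically, take standard errors from the Hessian, and support their estimator by simulations. We are not aware of any result on the attainable rate of estimation in this model.

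We show that the system has several solutions on the usual contiguity networks, and that this changes the statistical problem. Where two solutions merge, the conditional density of the observations has an inverse square-root pole. Our main result, Theorem 2.3, states that these poles allow all but one of the parameters to be estimated at rate $T^{-2}$, and that no estimator is faster.

For independent observations, the rate $T^{-2}$ for the location of such a pole is classical (Ibragimov and Has'minskii, 1981, Chapter VI; see Dachian et al., 2018, for related results for stochastic processes). That theory does not apply here, because the location of the pole depends on a hidden state. Each ambiguous observation splits the set of possible states further, and averaging over this set could smooth the pole away. The central step of our proof shows that the set stays sparse at every resolution, so that nothing is lost in the rate.

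Several ideas are taken from elsewhere. The injectivity criterion is essentially that of Sandberg and Willson (1969) for nonlinear circuits. Folding entropy is due to Ruelle (1996), and bounding a dimension by entropy over contraction is a standard principle (e.g., Feng and Hu, 2009). Parametrising a fold by its normal vectors is a form of the Horn–Kapranov uniformisation (Kapranov, 1991). The passage from tests to an estimator follows Le Cam (1973), Birgé (1983) and Lepski (1990).

Section 2 sets out the model. Section 2.1 treats invertibility, and Section 2.2 gives the optimal rates. Section 3 discusses two examples, and Section 4 concludes. All proofs are in the Appendix.

## 2 Model Specification

Consider $n\ge2$ nodes and independent innovations $\varepsilon_t\sim N(0,I)$ in $\mathbb R^n$. Scalar functions of vectors act element-wise. The model is

$$Y_t=\operatorname{diag}(h_t)^{1/2}\varepsilon_t,\qquad \ln h_t=\alpha+\rho_0W_1g(\varepsilon_t)+\rho_1g(\varepsilon_{t-1})+\lambda_0W_2\ln h_t+\lambda_1\ln h_{t-1},\tag{2.1}$$

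where $g(x)=\Theta x+|x|-\sqrt{2/\pi}$. The weight matrices are known, and the parameter is $\vartheta=(\alpha,\rho_0,\rho_1,\lambda_0,\lambda_1,\Theta)$ with $\alpha\in\mathbb R^n$. Put

$$S=(I-\lambda_0W_2)^{-1},\quad A=\lambda_1S,\quad B=SW_1,\quad \tau=\rho_1/\rho_0,\quad K=S(\lambda_1B+\tau I).$$

**Assumption A.** The matrices $W_1,W_2$ are non-negative and irreducible, with zero diagonals. Further, $\rho_0>0$, $\rho_1,\lambda_0,\lambda_1\ge0$, $\rho_1+\lambda_1>0$ and $|\Theta|<1$, and the spectral radii of $\lambda_0W_2$ and $A$ are less than one.

We observe the stationary solution, and $P_\vartheta^T$ denotes the law of $Y_1,\dots,Y_T$. The data are equivalent to $X_t=\ln|Y_t|$ and $\sigma_t=\operatorname{sgn}Y_t=\operatorname{sgn}\varepsilon_t$. Define

$$v_t=\tfrac{\rho_0}2(|\varepsilon_t|+\Theta\varepsilon_t),\quad z_t=\ln v_t,\quad m_t=\tfrac12\ln h_t-Bv_t-\ln(\rho_0/2)\mathbf 1,\quad \ell(\sigma)=\ln(\mathbf 1+\Theta\sigma).$$

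Substitution in (2.1) gives the state-space form

$$X_t=m_t-\ell(\sigma_t)+\Phi(z_t),\qquad m_{t+1}=a+Am_t+Kv_t,\qquad \Phi(z)=z+Be^z,\tag{2.2}$$

where

$$a=\tfrac12S\{\alpha-\sqrt{2/\pi}\,(\rho_0W_1+\rho_1I)\mathbf 1\}-\ln(\rho_0/2)(I-A)\mathbf 1 .$$

With $\varphi$ the standard normal density, the pairs $(\sigma_t,z_t)$ are independent with density

$$p(\sigma,z)=\prod_{j=1}^n\frac{e^{z_j}}{s_j}\,\varphi\Big(\frac{e^{z_j}}{s_j}\Big),\qquad s_j=\tfrac{\rho_0}2(1+\Theta\sigma_j).$$

We use the smooth reparametrisation $\vartheta\leftrightarrow(\psi,\rho_0)$, where

$$\psi=(a,\tau,\lambda_0,\lambda_1,\Theta).$$

The equations (2.2) involve only $\psi$. Changing $\rho_0$ while $\psi$ is fixed merely rescales $v_t$.

### 2.1 Properties of the model

The Jacobian of $\Phi$ at $z=\ln v$ is $J(v)=I+B\operatorname{diag}(v)$. Its determinant $Q(v)$ is a polynomial with $Q(0)=1$, so that $Q(v_t)\ne0$ almost surely. A point is called regular if $Q\neq0$ there. The density of $(\sigma_t,\Phi(z_t))$ is the sum over regular preimages

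$$\bar p(\sigma,x)=\sum_{z:\,\Phi(z)=x}\frac{p(\sigma,z)}{|Q(e^z)|}.\tag{2.3}$$

This sum has at most $\bar N=2^{n(n-1)/2}(n+1)^n$ terms. Indeed, $\bar N$ bounds the number of non-degenerate real solutions of any $n$ equations that are affine in $(z,e^z)$ (Khovanskii, 1991, Chapter I).

The ambiguity of the inversion is measured by the *folding entropy*

$$H=E\ln\frac{\bar p(\sigma_t,\Phi(z_t))\,|Q(v_t)|}{p(\sigma_t,z_t)}\in[0,\ln\bar N].$$

It is the conditional entropy of $\varepsilon_t$ given $Y_t$ and $m_t$. If $H>0$, neither $\varepsilon_t$ nor $h_t$ is a function of the present and past observations.

**Theorem 2.1.** *Suppose that Assumption A holds.*

a) *If all principal minors of $B$ are non-negative, then $\Phi$ is injective and $H=0$.*

b) *Otherwise $\Phi$ is not injective and $H>0$. Moreover, there is a vector $w$ with $w_j(B'w)_j<0$ for all $j$.*

c) *Suppose that $(W_1)_{ij}(W_1)_{ji}>0$ for some $i,j$. Then case b) occurs if $W_2=W_1$. It also occurs if $W_2$ is row-standardised and*

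$$\frac{\lambda_0}{1-\lambda_0}\max_{k,l}(W_1)_{kl}<\{(W_1)_{ij}(W_1)_{ji}\}^{1/2}.$$

The determinant condition in Theorem 2.3 of Meli Chrisko et al. (2025) holds almost surely for all parameters, but it yields only a local inverse. In case b) there is no global inverse, and their likelihood keeps only one term of (2.3). We study this case.

**Assumption B.** The matrix $B$ has a negative principal minor.

Along the correct branch of $\Phi^{-1}$, a small error in $m_t$ is passed on to $m_{t+1}$ by the matrix

$$M(v)=A-K\operatorname{diag}(v)J(v)^{-1}=S\{\lambda_1I-\tau\operatorname{diag}(v)\}J(v)^{-1}.$$

Fix any vector norm $\|\cdot\|$ and the matrix norm it induces. Our last assumption says that errors are forgotten, and sufficiently fast compared with the creation of new ambiguity.

**Assumption C.** $E\|M(v_t)\|^{1/2}<1$ and $H<-\tfrac12E\ln\|M(v_t)\|$.

By Jensen's inequality, both parts follow from $E\|M(v_t)\|^{1/2}<e^{-H}$.

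**Theorem 2.2.** *Suppose that Assumption A holds.*

a) *With $p_0=P(\|B\|_\infty\|v_t\|_\infty\ge1)$, we have $H\le -p_0\ln p_0-(1-p_0)\ln(1-p_0)+p_0\ln\bar N$.*

b) *As functions of $\vartheta$, $E\|M(v_t)\|^{1/2}$ is continuous and $H$ is upper semicontinuous.*

c) *Assumption C holds for all sufficiently small $\rho_0>0$ whenever*

$$E\big\|S\{\lambda_1I-\tfrac{\rho_1}2\operatorname{diag}(|\varepsilon_t|+\Theta\varepsilon_t)\}\big\|^{1/2}<1.\tag{2.4}$$

Condition (2.4) is a contraction condition for the model with $\rho_0=0$. Since Assumption B does not involve $\rho_0$, the next result covers arbitrarily weak instantaneous spillovers added to such a model.

### 2.2 Parameter estimation

The statistical distance between two parameters is governed by

$$D(\vartheta,\tilde\vartheta)=\|\psi-\tilde\psi\|^{1/2}+|\rho_0-\tilde\rho_0|^2.$$

Write $d_{TV}$ for the total variation distance.

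**Theorem 2.3.** *Suppose that Assumptions A–C hold at $\vartheta^*$. Then there are a compact neighbourhood $\mathcal N$ of $\vartheta^*$ and constants $c,C>0$, $q<1$, none depending on $T$, such that the following hold for all large $T$.*

a) *For all $\vartheta,\tilde\vartheta\in\mathcal N$,*

$$d_{TV}(P^T_\vartheta,P^T_{\tilde\vartheta})\le C\{T\,D(\vartheta,\tilde\vartheta)\}^{1/2}+Cq^T.$$

b) *There is an estimator $\hat\vartheta_T$ such that, for all $x>0$,*

$$\sup_{\vartheta\in\mathcal N}P_\vartheta\{T\,D(\hat\vartheta_T,\vartheta)>x\}\le Ce^{-c\sqrt x}.$$

c) *Let $\theta$ be any of $\Theta,\lambda_0,\lambda_1,\rho_1/\rho_0,a_1,\dots,a_n$. With the infimum taken over all estimators,*

$$c\,T^{-2}\le\inf_{\hat\theta}\sup_{\vartheta\in\mathcal N}E_\vartheta|\hat\theta-\theta|\le C\,T^{-2}.$$

*For $\theta=\rho_0$, the same holds with $T^{-1/2}$ in place of $T^{-2}$.*

**Corollary 2.4.** *Let $\vartheta$ be an interior point of $\mathcal N$. For every vector $u\ne0$, in the original parametrisation (2.1),*

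$$d_{TV}\big(P^T_\vartheta,P^T_{\vartheta+u/\sqrt T}\big)\to1 .$$

Thus the usual local alternatives are never contiguous, and Hessian-based standard errors cannot be justified by local asymptotic normality.

We now describe the estimator. Consider two periods with signs $\sigma_t=\mathbf 1$ and $\sigma_{t+1}=\pm\mathbf 1$, and put $\zeta=(\tau,\lambda_0,\lambda_1)$. By (2.2),

$$(X_t,X_{t+1})=\mathbf m^\pm(m_t)+\Psi_\zeta(z_t,z_{t+1}),\tag{2.5}$$

where

$$\mathbf m^\pm(y)=\big(y-\ell(\mathbf 1),\;a+Ay-\ell(\pm\mathbf 1)\big),\qquad \Psi_\zeta(\mathbf z)=\mathbf z+\mathbf Be^{\mathbf z},\qquad \mathbf B=\begin{pmatrix}B&0\\K&B\end{pmatrix}.$$

Let $\mathcal S_\zeta(\delta)$ be a layer of width proportional to $\delta$ around a piece of the fold of $\Psi_\zeta$, as defined in Lemma A.6. If the layer is positioned correctly, it is hit with probability of order $\delta^{1/2}$. A block of $N$ observations can therefore resolve $\delta\approx N^{-2}$.

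Positioning the layer requires the hidden state. For a candidate $\vartheta$, let $\mu_t$ be the conditional law of $m_t$ given $Y_1,\dots,Y_{t-1}$. For a suitable $\gamma<1/2$, put

$$k_\delta(r)=\min\{1,(\delta/r)^\gamma\},\qquad U_t^\delta(x)=\int k_\delta(\|y-x\|)\,\mu_t(dy),\qquad \nu_t^\delta(dy)=\frac{\mu_t(dy)}{U_t^\delta(y)}.$$

On the closed ball $\mathbb B(x,r)$ with $r\ge\delta$, we have $U_t^\delta\ge(\delta/2r)^\gamma\mu_t(\mathbb B(x,r))$. Hence, whatever the data,

$$\nu_t^\delta(\mathbb B(x,r))\le(2r/\delta)^\gamma\qquad\text{for all }x\text{ and }r\ge\delta.\tag{2.6}$$

So $\nu_t^\delta$ is a sparse weighted list of possible states. Lemma A.4 shows that, under $\vartheta$, it still puts mass of order one within distance $\delta$ of the true state. For a large constant $L_0$, the statistics

$$Z^\pm=\sum_{t<N}1\{\sigma_t=\mathbf 1,\sigma_{t+1}=\pm\mathbf 1\}\;\nu_t^\delta\big\{y:\|y\|\le L_0+1,\ (X_t,X_{t+1})-\mathbf m^\pm(y)\in\mathcal S_\zeta(\delta)\big\}\tag{2.7}$$

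count the observations on the folds predicted by this list. The estimator selects a candidate whose counts are large in a fixed fraction of the blocks, and whose mean agrees with that of $X_t$.

## 3 Examples

Take two mutually linked nodes with unit weights and $\lambda_0=0$. Then $Q(v)=1-v_1v_2$, and the fold is reached when

$$(|\varepsilon_{t,1}|+\Theta\varepsilon_{t,1})(|\varepsilon_{t,2}|+\Theta\varepsilon_{t,2})=4/\rho_0^2 .$$

The additional information thus comes from large simultaneous shocks. These are rare when $\rho_0$ is small, so the constants in Theorem 2.3 can be very large.

The simulations of Meli Chrisko et al. (2025) use row-standardised Queen and Rook contiguity matrices for $W_1$ and $W_2$. The largest entry of $W_1$ is $1/3$, and a corner cell and an adjacent edge cell have reciprocal weights $1/3$ and $1/5$. By Theorem 2.1 c), Assumption B holds for $\lambda_0\le0.43$. None of their designs is therefore invertible.

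Their Models A and B have $\rho_1=0.35$, $\lambda_1=0.3$, $\Theta=0.4$, $\lambda_0\le0.25$ and $n\le49$. In the maximum norm, the matrix in (2.4) has norm at most $\frac43\{0.3+(0.245\|\varepsilon_t\|_\infty-0.6)_+\}$. A union bound shows that the expectation of the positive part is below $0.1$, so (2.4) holds. Whether their particular values of $\rho_0$ satisfy Assumption C is a numerical question that we have not examined.

## 4 Conclusion and directions for future research

Contemporaneous feedback makes the spatiotemporal E-GARCH model non-invertible and, under Assumption C, non-regular. The optimal rate is $T^{-2}$ for the parameters that determine the folds and $T^{-1/2}$ for the remaining scale. The uncertainty about the hidden volatility does not slow these rates.

The result is asymptotic in $T$, for fixed $n$ and a fixed neighbourhood of the parameter. The estimator establishes the rate and is not proposed as a practical algorithm. In moderate samples the folds may never be approached, so our findings do not contradict the good simulation results reported for the single-branch likelihood.

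We do not know whether the threshold $1/2$ in Assumption C is sharp, or what the rate is beyond it. The limit experiment is also open. For growing networks, ambiguities from distant nodes may accumulate and smooth the poles, and it would be useful to know when this restores regular asymptotics.

## Appendix: Proofs

The neighbourhood $\mathcal N$ is a box in the coordinates $(\psi,\rho_0)$, which we shrink finitely many times. The sign conditions of Assumption A are used only at its centre $\vartheta^*$. Constants $c,C>0$ and $q<1$ may change from line to line and are uniform on $\mathcal N$. In particular, $\|A^k\|\le Cq^k$, and each moment of $v_t$ and $m_t$ is uniformly bounded.

A *weight* is a function $R(v)=C(1+\|v\|)^k$, and $R,R_0,R_1$ denote weights. Objects belonging to $\tilde\vartheta$ carry a tilde.

### A.1 Invertibility and the assumptions

**Proof of Theorem 2.1.** a) The mean value theorem, applied to each exponential, gives $\Phi(z)-\Phi(\tilde z)=J(\bar v)(z-\tilde z)$ for some $\bar v>0$. The coefficients of $Q$ are the principal minors of $B$, so $Q(\bar v)\ge1$.

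b) Let the $v_j$ be large on the index set of a negative minor and small elsewhere. This shows that $Q<0$ on a non-empty open set.

Every solution of $z+sBe^z=x$ with $0\le s\le1$ satisfies $x-Be^x\le z\le x$. Hence $\Phi$ is proper and has degree one. By Sard's theorem, almost every $z$ with $Q(e^z)<0$ therefore shares its image with two further regular points. As $p>0$, this gives $H>0$.

Next, choose $v>0$ with $Q(v)=0$, and $w\neq0$ with $w'J(v)=0$. Then $w_j=-v_j(B'w)_j$, so $w_j(B'w)_j<0$ on the support of $w$. If the support is not full, irreducibility gives $i$ inside it and $j$ outside it with $B_{ij}>0$. After a small change of $w_i$, we have $(B'w)_j\ne0$. Giving $w_j$ a small value of the opposite sign enlarges the support and preserves the inequalities. Repeat until the support is full.

c) The matrix $W_1$ has a negative $2\times2$ principal minor. By the preceding argument, there is $x$ with $x_j(W_1'x)_j<0$ for all $j$. If $W_2=W_1$, put $w=(I-\lambda_0W_1')x$. Then $B'w=W_1'x$ and $w_j(B'w)_j<0$ for all $j$. Thus $Q$ vanishes at $v_j=-w_j/(B'w)_j>0$, which is impossible in case a).

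In the second situation, $B\ge W_1$ and $B_{kk}\le\lambda_0(1-\lambda_0)^{-1}\max W_1$ for all $k$. Hence $B_{ii}B_{jj}<B_{ij}B_{ji}$. ∎

**Lemma A.1.** *Let $V_1,\dots,V_n$ be independent, with densities bounded by $C/(1+|x|)$. Let $F$ be a polynomial of degree at most one in each variable, with largest absolute coefficient $F_{\max}>0$. Then $E|F(V)|^{-s}\le C_sF_{\max}^{-s}$ for $0<s<1$.*

*Proof.* If $\max(|x|,|y|)=1$, the density bound gives $P(|x+yV_n|\le r)\le Cr$ for $r\le1/2$. By homogeneity, $E|x+yV_n|^{-s}\le C_s\max(|x|,|y|)^{-s}$ for all $(x,y)\neq0$. Write $F=F_0+V_nF_1$, and apply induction to whichever of $F_0,F_1$ contains the largest coefficient. ∎

The Perron root of $B\operatorname{diag}(v)$ is strictly increasing in each $v_j$, so no partial derivative $\partial_jQ$ vanishes identically. Lemma A.1 and Hölder's inequality give, for every weight $R$ and $0<s<1$,

$$E\big[R(v_t)|Q(v_t)|^{-s}\big]+E\big[R(v_t)|\partial_jQ(v_t)|^{-s}\big]\le C.\tag{A.1}$$

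**Proof of Theorem 2.2.** a) On the convex set $\{z:\|B\|_\infty\|e^z\|_\infty<1\}$, the map $z\mapsto Be^z$ is a contraction, so $\Phi$ is injective there. Bound $H$ by first revealing whether $z_t$ lies in this set.

b) By Cramer's rule, $\|M\|\le R/|Q|$. Hence (A.1) gives uniform integrability of $\|M\|^{1/2}$, and continuity follows.

Given $\eta>0$, choose finitely many disjoint cubes of total probability greater than $1-\eta$, on each of which $\Phi$ is injective for all nearby parameters. Let $\iota$ be the index of the cube containing $z_t$, or zero if there is none. Let $H_\iota$ be the conditional entropy of $\iota$ given $(\sigma_t,\Phi(z_t))$. Then $H_\iota\le H\le H_\iota+\eta\ln\bar N$. Moreover, $H_\iota$ is upper semicontinuous, because mutual information is lower semicontinuous under weak convergence.

c) As $\rho_0\to0$, we have $H\to0$ by a), and $M(v_t)$ converges almost surely to the matrix in (2.4). Regarded as a polynomial in $|\varepsilon_t|+\Theta\varepsilon_t$, $Q$ has constant coefficient one. Lemma A.1 therefore gives uniform integrability, and eventually $E\|M\|^{1/2}<e^{-H}$. ∎

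### A.2 Coupling and the lower bound

**Lemma A.2.** *Let $\|u\|+\|\tilde B-B\|\le\eta\le1$, and write $v=e^z$. There is a weight $R$ such that*

$$\mathcal E(v)=R(v)\Big\{\eta\,\frac{|Q|+\|\nabla Q\|}{Q^2}+\frac{\eta^2}{|Q|^3}\Big\}$$

*has the following properties. On $\{\mathcal E\le1\}$ there is a smooth injective map $z\mapsto\tilde z$ with $\tilde z+\tilde Be^{\tilde z}+u=\Phi(z)$ and $\|\tilde z-z\|\le1$. With $\tilde v=e^{\tilde z}$,*

$$\frac{p(\sigma,\tilde z)}{|\tilde Q(\tilde v)|}\ge(1-\mathcal E)\frac{p(\sigma,z)}{|Q(v)|},\tag{A.2}$$

$$\|Au+K(\tilde v-v)-\bar Mu\|\le\frac{R\,\|\tilde B-B\|}{|Q|},\qquad \|\bar M-M(v)\|\le R\min\Big\{\frac1{|Q|},\frac\eta{|Q|^3}\Big\}\tag{A.3}$$

*for some matrix $\bar M$. Moreover, $E\min\{1,\mathcal E(v_t)\}\le C\eta^{1/2}$.*

*Proof.* Put $B_s=B+s(\tilde B-B)$. Starting from $z$, solve

$$\dot z_s=-J_s^{-1}\{u+(\tilde B-B)v_s\},\qquad v_s=e^{z_s},\quad J_s=I+B_s\operatorname{diag}(v_s).$$

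This keeps $z_s+B_sv_s+su$ constant. As long as $\|z_s-z\|\le1$ and $|\det J_s|\ge|Q|/2$, Cramer's rule and Taylor's formula give

$$\|z_s-z\|\le r:=\frac{R_0\eta}{|Q|},\qquad \Big|\frac{\det J_s}Q-1\Big|\le R_1\frac{\eta+\|\nabla Q\|r+r^2}{|Q|},\qquad \Big|\ln\frac{p(\sigma,z_s)}{p(\sigma,z)}\Big|\le R_1r.$$

For a sufficiently large weight $R$, all three bounds are at most $\mathcal E/4$. The solution therefore exists up to $s=1$, and $\tilde z=z_1$ satisfies (A.2). The flow map is injective by uniqueness of solutions.

For (A.3), take $\bar M=A-K\int_0^1\operatorname{diag}(v_s)J_s^{-1}ds$. Use $J_s^{-1}-J^{-1}=J_s^{-1}(J-J_s)J^{-1}$, and the fact that $|Q|$ is bounded by a weight.

It remains to bound $E\min\{1,\mathcal E\}$. The terms $R\eta/|Q|$ and $R\eta^2/|Q|^3$ are handled by $\min(1,x)\le x^{1/2}$ and $\min(1,x)\le x^{1/4}$, respectively, together with (A.1).

For the term containing $\partial_jQ$, write $Q=\partial_jQ\cdot(v_j-x_j)$, where $\partial_jQ$ and $x_j$ do not depend on $v_j$. The density of $v_j$ times any polynomial is bounded, and $\int\min\{1,y/x^2\}\,dx=4\sqrt y$. Integration over $v_j$ thus gives at most $R_1(\eta/|\partial_jQ|)^{1/2}$, with $R_1$ a weight in the other variables. Now (A.1) applies. ∎

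Let $\mathcal L^N(\psi,p,m)$ be the law of $N$ observations generated by (2.2) from $m_1=m$, when $(\sigma_t,z_t)$ has density $p$.

**Lemma A.3.** *Let $\vartheta,\tilde\vartheta\in\mathcal N$, let $p$ belong to $\vartheta$, and put $r=\|\psi-\tilde\psi\|$. Then*

$$d_{TV}\big(\mathcal L^N(\psi,p,m),\mathcal L^N(\tilde\psi,p,\tilde m)\big)\le C\|m-\tilde m\|^{1/2}+CN(1+\|m\|)^{1/2}r^{1/2}.$$

*Proof.* We couple the processes step by step, with common signs. Put $\Delta_t=\tilde m_t-m_t$. Apply Lemma A.2 with $u=\Delta_t-\tilde\ell(\sigma_t)+\ell(\sigma_t)$ and $\eta=C(\|\Delta_t\|+r)$.

The map $z\mapsto\tilde z$ makes the two observations equal, and its Jacobian is $Q(v)/\tilde Q(\tilde v)$. By (A.2), it sends the measure $(1-\mathcal E)_+\,p\,dz$ to a measure dominated by $p\,dz$. Hence there is a coupling that follows this map, except with probability at most $C\eta^{1/2}$. We also declare failure if $\eta$ exceeds a small constant $\eta_0$, which only changes $C$.

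On success, (A.3) gives

$$\|\Delta_{t+1}\|\le\|\bar M\|\,\|\Delta_t\|+r(1+\|m_t\|)R_1/|Q|.$$

It also gives $\|\bar M-M\|^{1/2}\le R^{1/2}\eta^{1/8}|Q|^{-3/4}$. By Assumption C, Theorem 2.2 b) and (A.1), we can choose $\eta_0$ so that the conditional expectation of $\|\bar M\|^{1/2}1\{\text{success}\}$ is at most $q<1$.

Therefore $e_t=E[\|\Delta_t\|^{1/2};\text{ no failure before }t]$ satisfies

$$e_{t+1}\le qe_t+C(1+\|m\|)^{1/2}r^{1/2}.$$

The total probability of failure is at most $C\sum_{t\le N}(e_t+r^{1/2})$, which proves the lemma. ∎

Suppose that two processes with the same parameter start at time $1-N$ from $m$ and $\tilde m$. Give them the same innovations up to time zero, and then apply Lemma A.3. The laws of $Y_1,\dots,Y_N$ differ in total variation by at most

$$Cq^N\|m-\tilde m\|^{1/2}.\tag{A.4}$$

**Proof of Theorem 2.3 a).** We may assume $TD\le1$. First replace $\psi$ by $\tilde\psi$, keeping $p$ fixed. With common past innovations, the stationary states satisfy $E\|m_1-\tilde m_1\|\le Cr$. By Lemma A.3, this step costs at most $CTr^{1/2}$.

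Next replace $p$ by $\tilde p$ at the times $1-T,\dots,T$. By Pinsker's inequality, this costs at most $C\sqrt T(|\rho_0-\tilde\rho_0|+r)$.

Finally, by (A.4), replacing the law of $m_{1-T}$ by its stationary law under $\tilde\vartheta$ costs at most $Cq^T$. The three bounds add up to the assertion. ∎

### A.3 Sparsity of the filter

**Lemma A.4.** *There are $\gamma<1/2$ and $L,c>0$ with the following property. For every $\vartheta\in\mathcal N$ and all large $N$, uniformly in $\vartheta$, some $\delta\in[e^{-L}N^{-2},N^{-2}]$ satisfies*

$$\frac1N\sum_{t=1}^NE_\vartheta\,\nu_t^\delta(\mathbb B(m_t,\delta))\ge c.$$

*Proof.* For $\beta>0$, put $\kappa_t=\|M(v_t)\|+\beta$ and $\chi=-E\ln\kappa_t$. By (A.1), $\chi$ is continuous in $\vartheta$. By Assumption C and Theorem 2.2 b), we can therefore fix $\gamma\in(0,1/2)$ and $\beta$ such that

$$\gamma\chi\ge H+5\beta\quad\text{on }\mathcal N.\tag{A.5}$$

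*Step 1: one update.* Put $x_t=m_t+\Phi(z_t)$, which is observed, and $f_t=\int\bar p(\sigma_t,x_t-y)\mu_t(dy)$. By Bayes' formula, $\mu_{t+1}$ arises as follows. For each $y$ and each regular solution $\tilde z$ of $y+\Phi(\tilde z)=x_t$, place the mass $p(\sigma_t,\tilde z)/\{f_t|Q(e^{\tilde z})|\}$ at the point $a+Ay+Ke^{\tilde z}$. Then integrate with respect to $\mu_t(dy)$.

Apply Lemma A.2 with $\tilde B=B$ and $u=y-m_t$. Put $r_t=|Q(v_t)|^3/R_1(v_t)\le1$ for a sufficiently large weight $R_1$. Every $y\in\mathbb B(m_t,r_t)$ then contributes a point within $\kappa_t\|y-m_t\|$ of $m_{t+1}$, with mass at least

$$\omega_t=e^{-\beta}p(\sigma_t,z_t)/\{f_t|Q(v_t)|\}.$$

Consequently, for every non-increasing $k\ge0$,

$$\int k(\|y-m_{t+1}\|)\,\mu_{t+1}(dy)\ge\omega_t\int_{\mathbb B(m_t,r_t)}k(\kappa_t\|y-m_t\|)\,\mu_t(dy).\tag{A.6}$$

Write $-\ln\omega_t=\beta+\xi_t+\ln\Lambda_t$, where $\Lambda_t=f_t/\bar p(\sigma_t,\Phi(z_t))$. The $\xi_t\ge0$ are i.i.d. with $E\xi_t=H$, and the area formula gives $Ee^{\xi_t}\le\bar N$. Given the past innovations, $\Lambda_t$ is a ratio of densities with the true one in the denominator, so its conditional mean is at most one. In particular,

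$$-E\ln\omega_t\le H+\beta.$$

By (A.1), $\ln r_t$ and $\ln\kappa_t$ have bounded second moments. Both are independent of $(\mu_t,m_t)$.

*Step 2: small balls.* Partition $\mathbb R^n$ into congruent cubes $\mathcal Q$ of diameter $r\le1$. Since $\mu_t$ is the conditional law of $m_t$,

$$E\,\mu_t(\mathbb B(m_t,r))^{-1/2}\le E\sum_{\mathcal Q}\mu_t(\mathcal Q)^{1/2}\le\sum_{\mathcal Q}P(m_t\in\mathcal Q)^{1/2}\le Cr^{-n/2}.\tag{A.7}$$

The last step uses the Cauchy–Schwarz inequality and $E\|m_t\|^{n+1}\le C$.

Iterate (A.6) over the $i$ steps preceding a time $t>i$, taking indicator functions for $k$ and starting with radius $\exp(-i^{2/3})$. The centred partial sums of $\ln\kappa_s$ and $\xi_s$ are uniformly $O_P(\sqrt i)$, and so is $\max_s|\ln r_s|$. Further, $\prod_s\Lambda_s=O_P(1)$. Since $\chi>0$, with probability tending to one the radius never exceeds $r_s$. By (A.7), the logarithm of the initial mass is $O_P(i^{2/3})$. Hence, with probability tending to one as $i\to\infty$,

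$$\mu_t(\mathbb B(m_t,e^{-i\chi}))\ge e^{-i(H+2\beta)}.$$

The quantity $V_t^\delta=\delta^{-\gamma}U_t^\delta(m_t)$ is non-increasing in $\delta$. By (A.5), it follows that

$$V_t^\delta\to\infty\quad\text{in probability as }t\to\infty,\ \delta\to0,\text{ uniformly on }\mathcal N.\tag{A.8}$$

*Step 3: comparison of scales.* For real $j$, define $u_t(j)=-E\ln U_t^\delta(m_t)$ with $\delta=e^{-j}$. By (A.7), $0\le u_t(j)\le C+\gamma j_+$. The function $u_t$ is non-decreasing and $\gamma$-Lipschitz. Differentiating the kernel gives, for almost every $j$,

$$u_t'(j)=\gamma\Big(1-E\frac{\mu_t(\mathbb B(m_t,\delta))}{U_t^\delta(m_t)}\Big)=\gamma\big(1-E\,\nu_t^\delta(\mathbb B(m_t,\delta))\big).\tag{A.9}$$

The second equality holds because both expectations equal

$$E\iint1\{\|x-y\|\le\delta\}\,U_t^\delta(y)^{-1}\mu_t(dx)\mu_t(dy).$$

Taking $k=k_\delta$ in (A.6) gives

$$U_{t+1}^\delta(m_{t+1})\ge\omega_t\,\Gamma_t\,U_t^{\delta/\kappa_t}(m_t),$$

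where $\Gamma_t$ is the fraction of the last integral contributed by $\mathbb B(m_t,r_t)$. We have $1-\Gamma_t\le r_t^{-\gamma}/V_t^{\delta/\beta}$, so $\Gamma_t\to1$ in probability by (A.8). Since the kernel is non-increasing, also $\Gamma_t\ge\mu_t(\mathbb B(m_t,r_t))$. By (A.7), $E\ln^2\Gamma_t$ is therefore bounded.

Thus $-E\ln\Gamma_t\le\beta$ for all $t\ge t_0$ and $j\ge j_0$, with suitable $t_0,j_0$. As $\kappa_t$ is independent of $(\mu_t,m_t)$, we obtain for such $t,j$

$$u_{t+1}(j)\le H+2\beta+E\,u_t(j+\ln\kappa_1).$$

*Step 4: averaging.* Let $\bar u=N^{-1}\sum_{t\le N}u_t$ and $j_1=2\ln N$. For fixed $L$ and large $N$, the first $t_0$ terms contribute at most $\beta$, so that

$$\bar u(j)-E\,\bar u(j+\ln\kappa_1)\le H+3\beta,\qquad j_1\le j\le j_1+L.$$

Since $\bar u$ is $\gamma$-Lipschitz, for every real $x$

$$\int_{j_1}^{j_1+L}\{\bar u(j)-\bar u(j-x)\}\,dj\ge x\{\bar u(j_1+L)-\bar u(j_1)\}-\gamma x^2.$$

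Put $x=-\ln\kappa_1$, take expectations, and choose $L\ge E\ln^2\kappa_1/\beta$ uniformly on $\mathcal N$. With (A.5), this yields

$$\chi\,\frac{\bar u(j_1+L)-\bar u(j_1)}L\le H+4\beta\le\gamma\chi-\beta.$$

The assertion now follows from (A.9). ∎

### A.4 Geometry of the fold

For $\mathbf w\in\mathbb R^{2n}$, define

$$\mathbf v_j(\mathbf w)=-\mathbf w_j/(\mathbf B'\mathbf w)_j,\qquad \mathbf J(\mathbf w)=I+\mathbf B\operatorname{diag}\mathbf v(\mathbf w).$$

Then $\mathbf w'\mathbf J(\mathbf w)=0$. If $\mathbf v(\mathbf w)>0$, then $\mathbf z_\zeta(\mathbf w)=\ln\mathbf v(\mathbf w)$ is a critical point of $\Psi_\zeta$. A dot denotes the derivative in a direction $\dot\zeta$, and we put $\phi_{\dot\zeta}(\mathbf w)=\mathbf w'\dot{\mathbf B}\,\mathbf v(\mathbf w)$.

**Lemma A.5.** *At $\vartheta^*$, there is $\mathbf w^*$ with $\mathbf v(\mathbf w^*)>0$ at which*

(i) *$\mathbf J\operatorname{diag}(\mathbf w)^{-1}\mathbf J'$ has rank $2n-1$;*

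(ii) *the linear map $\dot\zeta\mapsto\nabla^2\phi_{\dot\zeta}(\mathbf w)$ is injective.*

*Proof.* Let $w^\circ$ be the vector from Theorem 2.1 b). The open set $\{\mathbf v(\mathbf w)>0\}$ contains $(w^\circ,\eta w^\circ)$ for small $\eta>0$. Each of (i) and (ii) says that some minor, which is a rational function of $\mathbf w$, does not vanish. It therefore suffices to verify each condition at one point, which need not lie in this set.

(i) At $\mathbf w=\mathbf 1$, the matrix $I-\mathbf J$ is $\mathbf B$ with its columns normalised to sum to one. Since $B$ is irreducible and $K\ge0$ has no zero column, the corresponding Markov chain has exactly one closed class. Hence $\mathbf J$ and $\mathbf J\mathbf J'$ have rank $2n-1$.

(ii) Write $\mathbf w=(x,y)$ and $b_j=Be_j$, where $e_j$ is the $j$th unit vector. Since $\dot B=\dot\lambda_0SW_2B$,

$$-\phi_{\dot\zeta}=\sum_jx_j\frac{(\dot B'x+\dot K'y)_j}{(B'x+K'y)_j}+\dot\lambda_0F(y),\qquad F(y)=\sum_jy_j\frac{y'SW_2b_j}{y'b_j}.$$

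We claim that $F$ has a pole. The terms whose $b_j$ is parallel to $b_1$, say those with $j\in\mathcal I$, add up to

$$\Big(\sum_{j\in\mathcal I}y_j\Big)\,\frac{y'SW_2b_1}{y'b_1}.$$

The first factor is not a multiple of $y'b_1$. The multiple would have to be positive, whereas the two forms have opposite signs at $y=w^\circ$. Nor is $SW_2b_1$ a multiple of $b_1$. Otherwise $b_1$, and hence $W_1e_1=(I-\lambda_0W_2)b_1$, would be an eigenvector of $W_2$. But $W_1e_1$ is non-negative with a zero entry, and $W_2$ is irreducible. This proves the claim.

We can therefore choose $y>0$ with $\nabla^2F(y)\ne0$. Suppose that $\nabla^2\phi_{\dot\zeta}$ vanishes at $(0,y)$.

The $yy$-block gives $\dot\lambda_0=0$. Hence $\dot B=0$ and $\dot K=S(\dot\lambda_1B+\dot\tau I)$.

The mixed block says that each ratio $(\dot K'y)_j/(K'y)_j$ has zero gradient, so $\dot Ke_j$ is a multiple of $Ke_j$. As $b_j$ and $e_j$ are linearly independent, $(\dot\lambda_1,\dot\tau)=s(\lambda_1,\tau)$ for some $s$. Thus $\dot K=sK$.

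The quadratic term in $x$ of $\phi_{\dot\zeta}$ is now $s\sum_jx_j(B'x)_j/(K'y)_j$. The sum is positive at $x=\mathbf 1$, so $s=0$. ∎

Let $\mathbf p$ denote the density $p(\mathbf 1,\cdot)\,p(\pm\mathbf 1,\cdot)$ of $\mathbf z=(z_t,z_{t+1})$ on either sign event. Fix $\gamma_1\in(\gamma,1/2)$, and a constant $C_1$ that bounds the Lipschitz constants of $\mathbf m^\pm$.

**Lemma A.6.** *There are sets $\mathcal S_\zeta(\delta)\subset\mathbb R^{2n}$ such that, for small $\delta$ and $\vartheta,\tilde\vartheta\in\mathcal N$, the following hold.*

a) *There is a set $\mathcal T$ with $c\delta^{1/2}\le\int_{\mathcal T}\mathbf p\le C\delta^{1/2}$ such that $\Psi_\zeta(\mathbf z)+\mathbf u\in\mathcal S_\zeta(\delta)$ for all $\mathbf z\in\mathcal T$ and $\|\mathbf u\|\le C_1\delta$.*

b) *For every $\mathbf u\in\mathbb R^{2n}$,*

$$\int1\{\Psi_{\tilde\zeta}(\mathbf z)+\mathbf u\in\mathcal S_\zeta(\delta)\}\,\tilde{\mathbf p}(\mathbf z)\,d\mathbf z\le C\delta+C\delta^{1/2}\Big(\frac\delta{\|\mathbf u\|+\|\tilde\zeta-\zeta\|}\Big)^{\gamma_1}.$$

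*Proof.* *Step 1: coordinates.* Put $\mathbf z^*=\mathbf z_{\zeta^*}(\mathbf w^*)$ and $\mathbf x^*=\Psi_{\zeta^*}(\mathbf z^*)$, and let $\mathbf k$ span the kernel of $\mathbf J(\mathbf w^*)$. Restrict $\mathbf w$ to the affine hyperplane through $\mathbf w^*$ orthogonal to $\mathbf w^*$.

The derivative of $\mathbf z_\zeta(\mathbf w)$ is $\operatorname{diag}(\mathbf w)^{-1}\mathbf J'$. By Lemma A.5 (i), its range at $\mathbf w^*$ has dimension $2n-1$ and does not contain $\mathbf k$. The latter is equivalent to $\sum_j\mathbf w_j^*\mathbf k_j^2\ne0$. Hence $(\mathbf w,s)\mapsto\mathbf z_\zeta(\mathbf w)+s\mathbf k$ is a local chart. Also, $\mathbf w\mapsto\Psi_\zeta(\mathbf z_\zeta(\mathbf w))$ parametrises a smooth hypersurface with normal $\mathbf w$.

Choose a defining function $G_\zeta$ of this hypersurface, smooth in $(\zeta,\mathbf x)$, with $\nabla G_{\zeta^*}(\mathbf x^*)=\mathbf w^*$. For a large constant $C_2$ and a small constant $\eta_0$, set

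$$\mathcal S_\zeta(\delta)=\{\mathbf x:\|\mathbf x-\mathbf x^*\|\le\eta_0,\ |G_\zeta(\mathbf x)|\le C_2\delta\},\qquad F=G_\zeta(\Psi_{\tilde\zeta}(\mathbf z)+\mathbf u).$$

For $(\mathbf u,\tilde\zeta)=(0,\zeta)$, both $F$ and $\partial_sF$ vanish at $s=0$. At the base point, $\partial_s^2F=-\sum_j\mathbf w_j^*\mathbf k_j^2\ne0$. Part a) follows by taking $\mathcal T=\{\|\mathbf w-\mathbf w^*\|\le c,\ |s|\le\delta^{1/2}\}$ for a small $c$.

*Step 2: $\mathbf z$ near $\mathbf z^*$.* Work in a small box of the chart, with $\mathbf u$ small. For each $\mathbf w$, the function $s\mapsto F$ has a single critical point, and $c\le|\partial_s^2F|\le C$. Its critical value $f(\mathbf w)$ is smooth in all arguments. Treating $|f|\le2C_2\delta$ and $|f|>2C_2\delta$ separately gives

$$\operatorname{Leb}\{s:|F|\le C_2\delta\}\le C\delta(\delta+|f|)^{-1/2}\le C\delta^{1/2}(\delta/|f|)^{\gamma_1}.\tag{A.10}$$

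Since $f=0$ when $(\mathbf u,\tilde\zeta)=(0,\zeta)$, we can write $f=\mathbf g'(\mathbf u,\tilde\zeta-\zeta)$ with a smooth vector function $\mathbf g$. At $\mathbf u=0$ and $\tilde\zeta=\zeta=\zeta^*$, the function $\mathbf g'(\dot{\mathbf u},\dot\zeta)$ is a non-vanishing smooth factor times

$$\mathbf w'\dot{\mathbf u}+\phi_{\dot\zeta}(\mathbf w).$$

This expression is homogeneous in $\mathbf w$. Suppose that it vanishes at $\mathbf w^*$ together with its first two derivatives along the hyperplane. Then its full gradient and Hessian vanish there. Lemma A.5 (ii) gives $\dot\zeta=0$, and then $\dot{\mathbf u}=0$.

Put $r=\|\mathbf u\|+\|\tilde\zeta-\zeta\|$. By compactness of the unit sphere, we can shrink the neighbourhoods so that some directional derivative of $f/r$ of order zero, one or two has absolute value at least $c$ throughout the box. Thus $\operatorname{Leb}\{\mathbf w:|f|\le rx\}\le Cx^{1/2}$ for all $x>0$. Since $\gamma_1<1/2$, it follows that $\int|f|^{-\gamma_1}d\mathbf w\le Cr^{-\gamma_1}$. With (A.10), this gives the second term in b).

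Now choose a cube $\mathcal O=\{\|\mathbf z-\mathbf z^*\|_\infty\le\eta_1\}$ inside the box. Take $\eta_1$, $\eta_0$ and $\mathcal N$ so small that a point $\mathbf z\in\mathcal O$ can contribute to b) only if $\mathbf u$ is in the range just considered. This settles the integral over $\mathcal O$ for every $\mathbf u$.

*Step 3: $\mathbf z$ outside $\mathcal O$.* On the set where $\|\Psi_{\tilde\zeta}(\mathbf z)+\mathbf u-\mathbf x^*\|\le2\eta_0$, write $\mathbf n$ for $\nabla G_\zeta$ at the image point. Then

$$\partial_{\mathbf z_j}F=\mathbf n_j+e^{\mathbf z_j}(\tilde{\mathbf B}'\mathbf n)_j.$$

For $\mathbf n=\mathbf w^*$ and $\tilde\zeta=\zeta^*$, this equals $\mathbf w_j^*(1-e^{\mathbf z_j-\mathbf z_j^*})$. After shrinking $\eta_0$ and $\mathcal N$, we therefore have $|\partial_{\mathbf z_j}F|\ge c$ whenever $|\mathbf z_j-\mathbf z_j^*|\ge\eta_1/2$. This bound does not depend on $\mathbf u$.

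Let $\varphi_j$ be the product of two smooth cut-offs. The first is a function of the image point, equal to one within $\eta_0$ of $\mathbf x^*$ and to zero beyond $2\eta_0$. The second equals one for $|\mathbf z_j-\mathbf z_j^*|\ge\eta_1$ and zero for $|\mathbf z_j-\mathbf z_j^*|\le\eta_1/2$.

The product $1\{|F|\le C_2\delta\}\,\partial_{\mathbf z_j}F$ is the derivative of $F$ truncated at $\pm C_2\delta$. Integration by parts gives

$$\int1\{|F|\le C_2\delta\}\,\varphi_j\tilde{\mathbf p}\,d\mathbf z\le C_2\delta\int\Big|\partial_{\mathbf z_j}\Big(\frac{\varphi_j\tilde{\mathbf p}}{\partial_{\mathbf z_j}F}\Big)\Big|\,d\mathbf z\le C\delta,$$

because the last integrand is at most $\tilde{\mathbf p}$ times a polynomial in $e^{\mathbf z}$, uniformly in $\mathbf u$. Summing over $j$ completes the proof. ∎

### A.5 Tests and the estimator

**Lemma A.7.** *There are $c_0,\gamma_0>0$ with the following property. For all $\vartheta\in\mathcal N$ and all large $N$, there are events $\mathcal A_1,\mathcal A_2,\mathcal A_3$, determined by $Y_1,\dots,Y_N$, such that*

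$$\min_iP_\vartheta(\mathcal A_i)\ge c_0,\qquad \min_iP_{\tilde\vartheta}(\mathcal A_i)\le C\{N\,D(\vartheta,\tilde\vartheta)\}^{-\gamma_0}\quad\text{for all }\tilde\vartheta\in\mathcal N.$$

*Proof.* Take $\delta$ from Lemma A.4. By (2.6), $\nu_t^\delta(\mathbb B(m_t,\delta))\le2$. Hence there are $c_1,L_0>0$ such that the events

$$\mathcal G_t=\{\nu_t^\delta(\mathbb B(m_t,\delta))\ge c_1,\ \|m_t\|\le L_0\}$$

satisfy $\sum_{t<N}P_\vartheta(\mathcal G_t)\ge cN$. Let $\mathcal A_1=\{Z^+\ge c_1\}$ and $\mathcal A_2=\{Z^-\ge c_1\}$.

*Under $\vartheta$.* Restrict $t$ to a parity class that carries at least half of the last sum. Count the times at which $\mathcal G_t$ occurs, the signs are as in (2.7), and $(z_t,z_{t+1})\in\mathcal T$. By (2.5) and Lemma A.6 a), one such time implies $Z^\pm\ge c_1$.

The event $\mathcal G_t$ is independent of $(\varepsilon_t,\varepsilon_{t+1})$, and $\delta^{1/2}$ is of order $1/N$. The count therefore has mean at least $c$. It is dominated by a binomial variable with bounded mean, so its second moment is bounded. By the Cauchy–Schwarz inequality, it is positive with probability bounded away from zero.

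*Under $\tilde\vartheta$.* We may assume $ND\ge2$. Put $r=\|\psi-\tilde\psi\|$, and first suppose that $r^{1/2}\ge|\rho_0-\tilde\rho_0|^2$. Then $r\ge N^{-2}\ge\delta$.

Condition on the innovations before time $t$. This fixes the true state $m_t$ and the measure $\nu_t^\delta$, which is computed from the data using $\vartheta$. For each $y$, Lemma A.6 b) applies with $\mathbf u=(u_1,u_2)=\tilde{\mathbf m}^\pm(m_t)-\mathbf m^\pm(y)$. Explicitly,

$$u_1=m_t^\circ-y,\qquad u_2=\tilde Au_1+(\tilde A-A)y+d^\pm,$$

where $m_t^\circ=m_t-\tilde\ell(\mathbf 1)+\ell(\mathbf 1)$ and

$$d^\pm=\tilde a-a+\tilde A\{\tilde\ell(\mathbf 1)-\ell(\mathbf 1)\}-\{\tilde\ell(\pm\mathbf 1)-\ell(\pm\mathbf 1)\}.$$

We have $\|d^+-d^-\|\ge c|\tilde\Theta-\Theta|$, and hence $\max_\pm\|d^\pm\|\ge c(|\tilde\Theta-\Theta|+\|\tilde a-a\|)$. For one of the two signs, which depends only on the parameters, it follows that

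$$\|\mathbf u\|+\|\tilde\zeta-\zeta\|\ge c(\|y-m_t^\circ\|+r)\qquad\text{for }\|y\|\le L_0+1.$$

Integrate the bound of Lemma A.6 b) with respect to $\nu_t^\delta$, applying (2.6) to the balls $\mathbb B(m_t^\circ,2^kr)$. For this sign,

$$E_{\tilde\vartheta}Z^\pm\le CN\{\delta^{1-\gamma}+\delta^{1/2}(\delta/r)^{\gamma_1-\gamma}\}\le C(\delta/r)^{\gamma_1-\gamma}\le C(ND)^{-2(\gamma_1-\gamma)}.$$

Markov's inequality gives the assertion with $\gamma_0=2(\gamma_1-\gamma)<1$.

It remains to treat the case $r<|\rho_0-\tilde\rho_0|^4$. By (2.2),

$$E_\vartheta X_t=(I-A)^{-1}a+\frac{\rho_0}{\sqrt{2\pi}}\{(I-A)^{-1}K+B\}\mathbf 1+\ln(\rho_0/2)\mathbf 1+E\ln|\varepsilon_t|.$$

At $\vartheta^*$, the function $e(\vartheta)=\mathbf 1'E_\vartheta X_t$ has a positive derivative in $\rho_0$ for fixed $\psi$. In the present case we thus have $|e(\vartheta)-e(\tilde\vartheta)|\ge c|\rho_0-\tilde\rho_0|$.

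The average $\bar X=N^{-1}\sum_{t\le N}\mathbf 1'X_t$ has variance at most $C/N$. Take $\mathcal A_3=\{|\bar X-e(\vartheta)|\le C_3N^{-1/2}\}$ with $C_3$ large. Chebyshev's inequality gives $P_\vartheta(\mathcal A_3)\ge1/2$ and $P_{\tilde\vartheta}(\mathcal A_3)\le C/(ND)$. ∎

**Proof of Theorem 2.3 b).** Let $b_0$ be a large constant. For an integer $b\in[b_0,\sqrt T]$, put $N=\lfloor T/(2b)\rfloor$. Take $b$ blocks of length $N$, separated by gaps of length $N$. By (A.4), their joint law is within $Cbq^N\le Ce^{-cb}$ of that of independent blocks, so we may treat them as independent.

Cover $\mathcal N$ by a grid with mesh $c_2N^{-2}$ in $\psi$ and $c_2N^{-1/2}$ in $\rho_0$. By part a), for small $c_2$ and large $T$, every $\vartheta$ has a grid point whose block law is within $c_0/4$ of $P_\vartheta^N$. Accept a grid point if each of its three events from Lemma A.7 occurs in at least $c_0b/2$ blocks. Let $\hat\vartheta^{(b)}$ be the first accepted point in a fixed ordering, or $\vartheta^*$ if there is none.

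Let $\vartheta$ be the true parameter. By Hoeffding's inequality, its neighbouring grid point is accepted with probability at least $1-3e^{-cb}$.

There are at most $C2^{k(2n+9)}$ grid points whose distance from $\vartheta$ satisfies $2^k\le ND<2^{k+1}$. By Lemma A.7, each is accepted with probability at most $2^b(C2^{-k\gamma_0})^{c_0b/2}$. For large $b_0$ and $k_0$, the sum over all these points with $k\ge k_0$ is at most $Ce^{-cb}$. Hence, for some constant $C_4$,

$$P_\vartheta\{D(\hat\vartheta^{(b)},\vartheta)>C_4b/T\}\le Ce^{-cb}.\tag{A.11}$$

Let $\hat b$ be the smallest $b$ such that $D(\hat\vartheta^{(b)},\hat\vartheta^{(b')})\le4C_4b'/T$ for all $b'\in[b,\sqrt T]$, and put $\hat\vartheta_T=\hat\vartheta^{(\hat b)}$. Note that $D$ satisfies the triangle inequality up to a factor of two.

If none of the events in (A.11) occurs for any $b'\ge b$, then $\hat b\le b$ and $D(\hat\vartheta_T,\vartheta)\le10C_4b/T$. Summing (A.11) over $b'\ge b$ gives

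$$P_\vartheta\{T\,D(\hat\vartheta_T,\vartheta)>x\}\le C\exp\{-c\min(x,\sqrt T)\}.$$

Since $TD\le CT$ on $\mathcal N$, this implies b). ∎

**Proof of Theorem 2.3 c).** By b), $E_\vartheta\{T\,D(\hat\vartheta_T,\vartheta)\}^2\le C$, which gives the upper bounds.

For the lower bounds, take two parameters that differ only in one coordinate of $(\psi,\rho_0)$. Let the difference be $cT^{-2}$ for a coordinate of $\psi$, and $cT^{-1/2}$ for $\rho_0$. By a), their total variation distance is at most $1/2$ when $c$ is small. Under one of them, any estimator therefore errs by at least half the difference with probability at least $1/4$. ∎

**Proof of Corollary 2.4.** Consider $\psi$ along the line $\vartheta+su$. If $u$ leaves $\rho_0$ unchanged, or changes $\lambda_0$ or $\lambda_1$, the first derivative of $\psi$ is non-zero. Otherwise $a$ is an affine function of $s$ minus $\ln(\rho_0+su_{\rho_0})(I-A)\mathbf 1$, and its second derivative is non-zero.

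In both cases $\psi$ changes by at least $cs^2$ for small $s$. Hence $T\,D(\vartheta,\vartheta+u/\sqrt T)\ge c\sqrt T$. By Theorem 2.3 b), the test that selects the parameter closer to $\hat\vartheta_T$ in $D$ has both error probabilities tending to zero. ∎
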